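# Bounded-Hops Broadcast in Euclidean Space: Doubly Logarithmic Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In Min-Power Bounded-Hops Broadcast, $n$ wireless nodes must be assigned powers of minimum sum so that a given root reaches every node within $d$ hops. In the Euclidean case the nodes lie in $\mathbb R^D$, and sending to distance $R$ takes power $R^\kappa$. For constants $\kappa\ge D\ge2$, a constant approximation ratio is known both when $d$ is constant and when $d$ is unbounded. We ask what happens in between.

For all constants $\kappa\ge D\ge 2$ we give a randomized polynomial-time $O((\log\log n)^{\max\{3,\kappa\}})$-approximation algorithm that respects the hop bound. The previous ratio for arbitrary $d$, due to Calinescu, Kapoor and Sarwat, was $O((\log n)^\kappa)$.

In $\mathbb R^3$, for every constant $\kappa\ge2$, we show that every constant ratio is NP-hard, and that ratio $o(\log\log n)$ is impossible unless NP has quasi-polynomial-time algorithms. Thus for $D=3$ and $\kappa\ge3$ the best ratio in randomized polynomial time is $(\log\log n)^{\Theta(1)}$, unless NP has randomized quasi-polynomial-time algorithms. The lower bounds also hold for Min-Power Bounded-Hops Strong Connectivity and Symmetric Connectivity.

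## 1 Introduction

A wireless network saves energy by relaying a message over many short hops, and it saves time by using a few long ones. Bounded-hops power assignment asks for the least energy that meets a given deadline.

The input of Min-Power Bounded-Hops Broadcast is a set $V$ of $n$ nodes, a root $r\in V$ and an integer $d\ge1$. A node with *range* $R$ spends power $R^\kappa$ and is heard by all nodes within distance $R$. We must choose ranges so that $r$ reaches every node within $d$ hops, and $OPT$ is the least total power of such a choice. In the Strong Connectivity version, every node must reach every other within $d$ hops. In the Symmetric Connectivity version it must do so over links that work in both directions. We write $\|u,v\|$ for distance. In the *Euclidean case* the nodes are distinct points of $\mathbb R^D$. Throughout, $\kappa\ge2$ and $D\ge 2$ are constants.

For $\kappa\ge D$, both extremes of $d$ are easy to approximate. Without a hop bound, the minimum spanning tree gives a constant ratio [1, 7]. For constant $d$, a single transmission from the root gives a constant ratio, and approximation schemes are known in the plane [2, 9].

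For arbitrary $d$, Calinescu, Kapoor and Sarwat [4] obtain ratio $O((\log n)^\kappa)$ by shortcutting the output of a bicriteria algorithm. We know of no later improvement. The best lower bound we know for $\kappa\ge D$ is the APX-hardness of the unbounded problem in $\mathbb R^3$ [8]. Recent algorithms for length-constrained trees in planar graphs have ratios that are at least logarithmic [13, 14].

We ask whether the hop bound alone can destroy constant approximability in these instances, and if so, by how much. In three dimensions it can, but only by a power of $\log\log n$. Put $\gamma=\max\{3,\kappa\}$.

1. For $\kappa\ge D$, Euclidean broadcast has a randomized $O((\log\log n)^\gamma)$-approximation algorithm (Theorem 11). This covers the whole setting of [4], namely $D=2$ and $2\le\kappa\le5$. For $\kappa>D$ the ratio is $O((\log\log d)^\gamma)$.
2. In an arbitrary metric, broadcast has a randomized $O(\log n\,(\log\log n)^\gamma)$-approximation algorithm (Theorem 9).
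3. In $\mathbb R^3$, none of the three problems has a constant ratio unless P = NP, and none has ratio $o(\log\log n)$ unless NP has quasi-polynomial-time algorithms. This holds even if the output may use $2^{\sqrt{\log n}}d$ hops (Theorem 15).

We do not determine the exact power of $\log\log n$, and we prove no lower bound in the plane.

Our algorithm starts from the shortcutting argument of [4]. It mixes cost and length as in [17], gathers demand in geometrically growing groups as in [11], picks centres as in [16], and calls the prize-collecting algorithm of [10]. Gathering level by level may pay for the same hop $\log n$ times. The main new step shows that a greedy algorithm can skip almost all of these levels. The second new step shows that, in Euclidean space with $\kappa\ge D$, reaching half of the nodes by weight is enough.

The lower bound uses partition systems [15] and the recursive composition and branching-process view of Halperin and Krauthgamer [12]. It forces a separate payment at each scale, as Chuzhoy, Gupta, Naor and Sinha [6] do for Priority Steiner Tree. Our instances have no priorities, and the convexity of $R^\kappa$ takes their place. Drawing a graph with rows of closely spaced nodes is standard [8].

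Section 2 extends the shortcutting argument. Section 3 shows how to reach half of the weight in any metric, and Section 4 completes the Euclidean algorithm. Section 5 proves the lower bound, and Section 6 lists open problems. The algorithms use unit-cost real arithmetic.

## 2 Shortcuts

Sections 2 and 3 apply to any metric. Put $\alpha=1-1/\kappa\ge1/2$.

It is convenient to allow fractions of a hop. A *transmission* has a sender, a range $R>0$ and a duration $\tau\in(0,1]$. Its *energy* is $R^\kappa/\tau^{\kappa-1}$. A set of transmissions *reaches $v$ in time $t$* if some chain of them, of total duration at most $t$, carries a message from $r$ to $v$. An ordinary assignment is the case where all durations are 1.

**Lemma 1** *Given transmissions of total energy $E$ and a number $a\ge1$, one can compute an assignment of power at most $2(a+1)^{\kappa-1}E$ that reaches within $d$ hops every node that they reach in time $ad$.*

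**Proof.** Take a tree of earliest arrivals, with arrival times $t(u)\le ad$. Put $u$ in layer $\lceil t(u)/a\rceil$, and let $b(u)$ be its last ancestor in an earlier layer. The path from $b(u)$ to $u$ has duration at most $a+1$. By Hölder's inequality, its transmissions satisfy
$$\|b(u),u\|^\kappa\le\Big(\sum R_i\Big)^\kappa\le(a+1)^{\kappa-1}\sum R_i^\kappa/\tau_i^{\kappa-1}.$$
Let each node $v$ transmit to the farthest $u$ with $b(u)=v$, and charge the path to that $u$. A transmission sent by $w$ is charged only by $w$ and by $b(w)$. Layer $i$ is reached within $i$ hops. □

Let $R_0$ be the largest distance from $r$. Hölder's inequality also gives $R_0^\kappa/d^{\kappa-1}\le OPT\le R_0^\kappa$. We may therefore assume $d_0\le d\le n$, for a constant $d_0$ of our choice.

## 3 Reaching Half of the Weight

We are given node weights $\nu\ge0$, not all zero, and want to reach half of the total weight within $d$ hops. Place $\lfloor4n\nu(v)/\nu(V)\rfloor$ *tokens* at each node $v$. Their number $N$ is between $3n$ and $4n$, and it suffices to reach $3N/4$ of them. Distances from a token are measured from the node where it is placed.

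The algorithm is given a budget $W$, and we rescale distances so that $W=N$. We use the following parameters:

- $q=\lceil41^\kappa\rceil$ and $m_j=q^j$;
- $L$ is the least integer with $m_L>N$, and $T=\log_2L=\Theta(\log\log n)$;
- $P=q^h$ is the least power of $q$ that is at least $L^4$, so that $h=O(T)$.

**Metrics.** Put $w_m(R)=R^\kappa+(m/d)^\alpha R$. This is the energy we allow for a step of length $R$ that serves $m$ tokens. Indeed, if we give that step duration $\min\{1,R(d/m)^{1/\kappa}\}$, then
$$\text{its energy is at most }w_m(R)\text{ and its duration is at most }d\,w_m(R)/m.\tag{1}$$
For each *level* $j\in\{0,\dots,L\}$, let $g_j$ be the shortest-path metric for the edge lengths $w_{m_j}(\|u,v\|)$. For $i\le j$,
$$g_i\le g_j\le q^{\alpha(j-i)}g_i,\qquad g_j(u,v)\ge(m_j/d)^\alpha\|u,v\|.\tag{2}$$
Let $\rho_j(v)$ be the least radius of a closed $g_j$-ball around $v$ that holds at least $m_j$ tokens. In particular $\rho_L=\infty$.

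**Branches.** A *branch* $S$ has a level $b$ and a *head* $z\in V$. It is one of the following:

- a *tree* containing $z$, whose size $|S|$ is its $g_b$-length;
- a *disc*, consisting of all nodes within distance $R$ of $z$, whose size is $|S|=w_{m_b}(R)$.

The *price* of $S$ is $|S|+\min\{m_b,\rho_b(z)\}$.

**Residuals.** Given a set $\mathcal S$ of branches, let $A_j$ consist of $r$ and the nodes of all branches of level greater than $j$. Put
$$\psi_j(v)=\min\{m_j,\ g_j(v,A_j)\},\qquad \phi_j(v)=\min\{\psi_j(v),\ \rho_j(v)\}.$$
Both functions are 1-Lipschitz in $g_j$. A *pair* $(x,j)$ consists of a token and a level, and its *residual* is $\phi_j(x)/m_j\le1$. Let $\Phi$ be the sum of all residuals. Adding a branch never increases a residual.

### 3.1 Main Algorithm

We first fix a small constant $\epsilon>0$, and then take $d_0$ large in terms of $\epsilon$. Until the proof of Theorem 9, the constants in $O(\cdot)$ do not depend on $\epsilon$. Put $\theta=\epsilon N/(T\Phi)$. A branch is *good* if its price is less than $2\theta$ times the decrease in $\Phi$ that adding it would cause.

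**Algorithm 1** HalfWeight$(\nu,W)$

1. Set $\mathcal S=\emptyset$.
2. While $\Phi>\epsilon N$, call Algorithm 2 up to $\Theta(\log n)$ times. Add a good branch to $\mathcal S$ if one is found, and report failure otherwise.
3. Build transmissions by Lemma 3, and apply Lemma 1 with $a=1$.

### 3.2 Finding a Good Branch

For each level $j$ put $k_j=\lceil m_j/P^2\rceil$. Choose a maximal family of disjoint sets of $k_j$ tokens, each set lying in a $g_j$-ball of radius $2m_j/P$ around a node. These sets are the *packets* of level $j$.

Each packet picks a uniformly random member $y$ as its *representative*, and receives the *prize* $k_j\max\{0,\phi_j(y)/m_j-8/P\}$. The prize of a tree of level $b$ is the total prize of the packets of levels $j<b$ whose representatives lie on it.

We use the Goemans–Williamson algorithm [10] in the following form (see [5]). Given edge lengths, a root $z$ and node penalties $\pi\ge0$, it finds in polynomial time a tree $S\ni z$ such that every tree $S'\ni z$ satisfies
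$$|S|+2\pi(V\setminus S)\le2\big(|S'|+\pi(V\setminus S')\big).$$

**Algorithm 2** FindBranch

1. Draw new representatives.
2. For each level $b$ and head $z$, run the Goemans–Williamson algorithm in $g_b$. The penalty of a node is $\theta$ times the total prize of the packets of levels below $b$ represented there.
3. Test these trees, and all discs whose radius is a distance between nodes (zero included). Return a good branch if there is one among them.

**Lemma 2** *If some tree $S'$ has $\theta\cdot\mathrm{prize}(S')>\mathrm{price}(S')$, then Algorithm 2 returns a good branch.*

**Proof.** A packet of level $j$ has diameter at most $4m_j/P$. So each member has residual at least $\phi_j(y)/m_j-4/P$ now, and at most $4/P$ once the representative $y$ is in $A_j$. Hence a tree decreases $\Phi$ by at least its prize.

For the level $b$ and head $z$ of $S'$, the computed tree $S$ satisfies
$$\theta\,\mathrm{prize}(S)-|S|/2\ \ge\ \theta\,\mathrm{prize}(S')-|S'|\ >\ \min\{m_b,\rho_b(z)\}.$$
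So $S$ is good. □

The first estimate in this proof also shows that the prizes of all packets sum to at most $\Phi$.

### 3.3 From Branches to Transmissions

**Lemma 3** *Let $\Pi$ be the total price of $\mathcal S$, and put $\Psi=\Pi+\Phi+N/d$. One can compute transmissions of energy $O(\Psi)$ that reach all but $O(\Psi)$ tokens in time $d$.*

**Proof.** *Centres.* Fix a level $j$, and call a node $y$ *dense* if $4\rho_j(y)\le\psi_j(y)$. Scan the dense nodes by nondecreasing $\rho_j$. Make $y$ a *centre* unless an earlier centre is within $g_j$-distance $4\rho_j(y)$. A centre $y$ *owns* $m_j$ tokens within distance $\rho_j(y)$. No token is owned twice at one level, and a token $x$ owned by $y$ satisfies
$$\phi_j(x)\ge\rho_j(y)/2.\tag{3}$$
Indeed, $\psi_j(x)\ge3\rho_j(y)$. If $\rho_j(x)<\rho_j(y)/2$, then the node of $x$ is dense and is scanned before $y$. This puts an earlier centre within $3\rho_j(y)$ of $y$, which is impossible.

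*Moves.* We move tokens towards $r$ and install transmissions in the opposite direction. A move of level $j$ is measured by $w_{m_j}$ and uses the durations of (1) with $m=m_j$. Its *load*, for each token that makes it, is its length divided by $m_j$. By (1), a token that arrives at $r$ with total load below 1 is reached in time $d$.

A *station* is a set of tokens waiting together at a node, and it has a level. If a token lies within $2R$ of the head of some disc of radius $R$, it is initially handed to such a disc of highest level. Every other token forms a station of level 0. For $j=0,\dots,L$, we process the branches of level $j$ that hold tokens, and then the stations of level $j$.

- *A tree $S$ with head $z$.* List its tokens along a walk of length $2|S|$ around the tree, starting at $z$. Cut groups of exactly $m_j$ consecutive tokens from the end of the list. Each group moves back along the walk to its first member, and the fewer than $m_j$ remaining tokens move back to $z$. Each group, and the remainder, becomes a station of level $j$.
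- *A disc of radius $R$ holding $f$ tokens.* Put $j'=\max\{j,\lfloor\log_qf\rfloor\}$. All its tokens move to the head by a move of level $j'$ and length $w_{m_{j'}}(2R)$, sharing one transmission of range $2R$. They become a station of level $j'$.
- *A station at $z$.* Its tokens make one common move of level $j$, called a *link*. If $z$ is dense, they go to a centre within $4\rho_j(z)$, and all tokens arriving there form one station of level $j+1$. Otherwise, if $g_j(z,A_j)<m_j$, they go to the nearest node of $A_j$. There they have either reached $r$ or are handed to a branch of level greater than $j$. In the remaining case they are abandoned, which we count as a link of length $m_j$.

In every case the link has length at most $4\phi_j(z)$.

*Loads.* Let $X$ and $Y$ be the total loads of links and of moves inside branches, over all tokens. The levels of a token's links increase strictly, and so do the levels of its branch moves. Suppose token $x$ has come to node $y$ by moves of loads $\lambda_e$ and levels $j_e\le j$. By (2),
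$$g_j(x,y)/m_j\le\sum_e q^{-(j-j_e)/\kappa}\lambda_e.\tag{4}$$
Put $\eta=\sum_{i\ge1}q^{-i/\kappa}\le1/40$. From $\phi_j(z)\le\phi_j(x)+g_j(x,z)$ and (4) we get
$$X\le4\Phi+4\eta X+4(1+\eta)Y.$$

A tree contributes at most $2|S|$ to $Y$, since its groups use disjoint parts of the walk. In a disc, the load of each token is
$$(2R)^\kappa/m_{j'}+2R(m_{j'}/d)^\alpha/m_{j'}.$$
Since $f<qm_{j'}$, the first terms sum to $O(|S|)$. For a token that started in this disc, the second term is at most the first term plus $1/d$.

Any other token $x$ is farther than $2R$ from the head, by the choice of its start. It entered the disc at a node $y$, so $\|x,y\|\ge R$. By (2), its second term is at most $2g_{j'}(x,y)/m_{j'}$. All its earlier moves have levels below $j'$, so (4) gives
$$Y\le O(\Pi)+N/d+2\eta(X+Y).$$
The two inequalities give $X+Y=O(\Psi)$. So only $O(\Psi)$ tokens have total load at least 1, and these include all abandoned tokens.

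*Energy.* By (1), the energy of a move is at most its length. A common move of level $j$ made by at least $m_j$ tokens is paid for by their loads. The moves in trees, and those in discs with $j'=j$, cost $O(\Pi)$. The remaining links from heads of branches also cost $O(\Pi)$, because $\phi_b(z)\le\min\{m_b,\rho_b(z)\}$.

Only the links from centres are left. For a centre $y$ of level $j$ and any token $x$ that it owns, (2) and (3) give $\phi_{j+1}(y)\le\phi_{j+1}(x)+2q\phi_j(x)$. Averaging over the $m_j$ owned tokens and summing over all centres bounds these links by $O(\Phi)$. □

### 3.4 Existence of a Good Branch

Fix $\mathcal S$ and an optimal arborescence. Let $B$ be its power after rescaling, and assume $B\le N$. Put $F=B^{1/\kappa}N^\alpha$, so that $B\le F\le N$.

Let $R_v$ be the range of $v$ and $f_v$ the number of tokens in its subtree. Discard the nodes with $f_v=0$, and put $\omega_v=w_{f_v}(R_v)$. Since $\sum f_v\le(d+1)N$, Hölder's inequality gives $\sum\omega_v=O(F)$.

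A node has at most one child with the same value of $\lfloor\log_2f_v\rfloor$. So the arborescence splits into maximal paths on which this value is constant, which we call *spines*. Let $f(Q)$ be the value of $f_v$ at the top of spine $Q$. Each token has $O(L)$ spines above it, so $\sum_Qf(Q)=O(NL)$.

On its way to the root, a token $x$ meets spines $Q_1,Q_2,\dots$ and *enters* them at nodes $v_1,v_2,\dots$, where $v_1$ is its own node. Let $\mu_v$ be the number of tokens that enter a spine at $v$. With the convention $f(Q_0)=1$,
$$f(Q_0)\le\mu_{v_1}\le f(Q_1)\le\mu_{v_2}\le\dots\le N.$$
So each pair $(x,j)$ has exactly one of the following types. Its *leg* is the path from $x$ up to the node shown, inclusive.

| Type | Condition | The leg ends at |
|---|---|---|
| disc pair at $v_i$ | $f(Q_{i-1})<2m_j\le\mu_{v_i}$ | the top of $Q_{i-1}$ (empty if $i=1$) |
| spine pair of $Q_i$ | $\mu_{v_i}<2m_j\le f(Q_i)$ | $v_i$ |
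| root pair | $N<2m_j$ | $r$ |

Let $\mathrm{leg}_j(x)$ be the sum of $w_{m_j}(R_u)$ over the nodes $u$ of the leg. A spine pair of $Q$ is *high* if $m_j>f(Q)/P$, and *low* otherwise.

By Markov's inequality, every set $Y$ of at least $2m_j$ tokens satisfies
$$\rho_j(v)\le\frac2{|Y|}\sum_{y\in Y}g_j(v,y).\tag{5}$$
We need two such averages. For $\mu_v\ge 1$, let $a_v$ be the average, over the tokens entering at $v$, of $\sum w_{\mu_v}(R_u)$ along the path from the token up to $v$. Define $a_Q$ in the same way, using $w_{f(Q)}$ and all $f(Q)$ tokens below the top of $Q$. By (5), $\rho_j(v)\le2a_v$ when $2m_j\le\mu_v$. Likewise, $\rho_j\le2a_Q$ at the top of $Q$ when $2m_j\le f(Q)$.

**Lemma 4** *Each of $\sum_{x,j}\mathrm{leg}_j(x)/m_j$, $\sum_va_v$ and $\sum_Qa_Q$ is $O(F)$.*

**Proof.** At level $j$, a node $u$ lies on at most $f_u$ legs if $f_u<2m_j$. It lies on at most $\mu_u$ legs if $\mu_u<2m_j\le f_u$, and on none otherwise. For $f\in\{f_u,\mu_u\}$, summing geometric series gives
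$$\sum_{j:\,2m_j>f}f\,w_{m_j}(R_u)/m_j=O(\omega_u).$$

A node $u$ contributes at most $\omega_u$ to $a_u$. To any other of the averages, taken over $m\ge f_u$ tokens, it contributes at most $(f_u/m)w_m(R_u)\le(f_u/m)^{1/\kappa}\omega_u$. The two averages belonging to the $i$-th spine above that of $u$ have $m\ge2^{i-2}f_u$. So $u$ contributes $O(\omega_u)$ in total. □

We now build a family of branches from the optimal solution. Each branch is given a *gain*. For a disc, the gain is at most the decrease in $\Phi$ that it would cause. For a tree, it is at most its prize.

**Lemma 5** *There are discs of total price $O(F)$ and total gain $G_0\le\Phi$ such that the root pairs, disc pairs and high pairs have total residual at most $G_0+O(TF)$.*

**Proof.** A root pair has $\phi_j(x)\le\mathrm{leg}_j(x)$.

For each $v$ with $\mu_v\ge2$, let $b$ be the largest level with $2m_b\le\mu_v$. Take the disc with head $v$, radius $R_v$ and level $b$. Its price is at most $\omega_v+2a_v$. Let its gain be the sum of $\max\{0,\phi_j(x)-\mathrm{leg}_j(x)\}/m_j$ over the disc pairs at $v$ with $j<b$. There are fewer than $2qm_b$ disc pairs at $v$ with $j=b$, and each has $\phi_b(x)\le\mathrm{leg}_b(x)+\omega_v+2a_v$.

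A spine $Q$ has high pairs at $O(T)$ levels. Fix such a level $j$. The $g_j$-length of $Q$ is at most $\omega(Q)=\sum_{u\in Q}\omega_u$. If $Q$ has fewer than $2m_j$ pairs of level $j$, then each has $\phi_j(x)\le\mathrm{leg}_j(x)+\omega(Q)+2a_Q$.

Otherwise, order their tokens along $Q$ and split them into consecutive groups with sizes in $[2m_j,4m_j)$. The groups span edge-disjoint subpaths of $Q$, and we apply (5) to each group. In both cases the residuals sum to $O(\omega(Q)+a_Q+\sum_x\mathrm{leg}_j(x)/m_j)$. Lemma 4 completes the proof. □

It remains to treat the low pairs. Fix a spine $Q$ and put $f=f(Q)$. Let $\Lambda$ be the sum of $\mathrm{leg}_j(x)/m_j$ over the spine pairs of $Q$.

Lay $Q$ on the real line with its top at 0, placing the successor of each node $u$ at distance $w_{f/P}(R_u)$ to the right of $u$. At a *low level*, meaning $m_j\le f/P$, distance on the line bounds $g_j$ from above. Let $\ell$ be the length of the layout plus $f/P$. Since $P^\alpha\ge L^2$ and $f_u>f/2$ on $Q$,
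$$\sum_Q\ell\le B+O(N/L^2).\tag{6}$$

Place each of the $f$ tokens at the node $v$ where it enters $Q$. Its *rank* is the least $j\ge 0$ with $\mu_v<2m_j$. At a low level $j$, the pairs of $Q$ are exactly those whose tokens have rank at most $j$.

A *window of level $k$* is an interval $[im_k/P,(i+1)m_k/P)$, with $i$ an integer, that meets the layout. Any two windows are nested or disjoint. We use only windows of length at most $f/P$, so disjoint windows have total length at most $\ell$.

**Lemma 6** *A set of low pairs of $Q$ with at most $\Delta$ pairs per token has total residual $O(\Delta T\ell+T\Lambda)$.*

**Proof.** For a pair $(x,j)$, let $i$ be the least number in $\{0,\dots,h-1\}$ such that the window of level $j+i$ containing $x$ holds at least $2m_j$ tokens of rank at most $j$. If there is none, put $i=h$. By (5), or by the trivial bound 1 when $i=h$, the residual is at most
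$$2q^i/P+2(\mathrm{leg}_j(x)+\bar\lambda)/m_j.$$
Here $\bar\lambda$ is the average of $\mathrm{leg}_j$ over those tokens, or 0 when $i=h$. For each fixed $i$, the second terms sum to $O(\Lambda)$. It suffices to show that the first terms sum to $O(\Delta\ell)$.

For $i=0$ they sum to at most $2\Delta f/P\le2\Delta\ell$. For $i\ge1$, the window $J$ of level $j+i-1$ containing $x$ holds fewer than $2m_j=2Pq^{1-i}|J|$ tokens of rank at most $j$. Take the inclusion-maximal windows among all those that arise for this $i$. A larger window has a larger $j$, so every token concerned is counted in one of them. There are therefore at most $2Pq^{1-i}\ell$ such tokens, and their first terms sum to at most $4q\Delta\ell$. □

The next lemma is the source of the doubly logarithmic ratio. Far above the rank of a token, its leg has become very short relative to the level. A tree that picks up the token can then skip a number of levels proportional to the gap.

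**Lemma 7** *There is a family of trees, depending on the representatives, of expected total price $O(T^2\ell+\Lambda)$. Its total gain $G_Q$ is such that the low pairs of $Q$ have total residual at most*
$$2\,\mathbb E[G_Q]+O(T^3\ell+T\Lambda+Lf/P).$$

**Proof.** *Bands.* A *band* is a set of integers $I=\{a,\dots,a+2^t-1\}$, where $2^t\ge h$ and $a\ge0$ is a multiple of $2^t$. Its *parent* is the band of twice the width that contains it. A token is *sharp* for $I$ if its rank is at most $a-4\kappa2^t$. It is *new* for $I$ if its rank is at most $\max I$ and it is not sharp for the parent of $I$. A token is new for $O(1)$ bands of each width.

The *band of a low pair* $(x,j)$ is the largest band containing $j$ for which $x$ is sharp, if there is one. Its width is at most $L$, and $x$ is new for it. So the pairs of one token have $O(T)$ different bands. A pair with no band has $j-\mathrm{rank}(x)=O(T)$.

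For a window $J$ of a low level in $I$, let $Y_I(J)$ be the set of tokens in $J$ of rank at most $\max I$. Call $J$ *active for $I$* if $|Y_I(J)|\ge|J|/P$ and at least half of $Y_I(J)$ is new for $I$. A pair $(x,j)$ with band $I$ is *active* if the window of level $j$ containing $x$ is active for $I$, and *inactive* otherwise.

*Inactive pairs.* Consider a window $J$ of low level $j$. Windows with fewer than $|J|/P$ tokens of rank at most $j$ account for at most $(L+1)\ell/P\le\ell$ pairs over all levels. So suppose that $J$ has at least this many, and that it contains an inactive pair of level $j$. Let $I$ be the largest band of such a pair.

Since $J$ is not active for $I$, more than half of $Y_I(J)$ is sharp for the parent of $I$. These tokens form pairs of level $j$ with larger bands, and these pairs are active by the choice of $I$. All tokens of inactive pairs of level $j$ in $J$ also lie in $Y_I(J)$. We can therefore match each inactive $(x,j)$ to its own active $(y,j)$ in $J$, and then
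$$\phi_j(x)\le\phi_j(y)+\mathrm{leg}_j(x)+\mathrm{leg}_j(y)+m_j/P.$$
Hence the total residual of the inactive pairs exceeds that of the active pairs by $O(\ell+\Lambda+Lf/P)$ at most.

*Selected windows.* For each band $I$ of width at most $L$, *select* the inclusion-maximal windows that are active for $I$. We claim that the selected windows have total length $O(T^2\ell)$, summed over all these bands.

Fix one of the $O(T)$ widths. Consider the selected windows whose density $|Y_I(J)|/|J|$ lies in $[\zeta,2\zeta)$. If two of them, selected for $I$ and $I'$, satisfy $J\subseteq J'$, then $\max I\le\max I'$ and so $Y_I(J)\subseteq Y_{I'}(J')$. Passing to the inclusion-maximal ones shows that the sets $Y_I(J)$ together contain at most $2\zeta\ell$ distinct tokens.

Each of these windows contains at least $\zeta|J|/2$ tokens that are new for its band. The windows selected for one band are disjoint, so a token is counted in this way $O(1)$ times. The total length is therefore $O(\ell)$. There are $O(T)$ density classes between $1/P$ and $P$. By the same count of new tokens, the windows of density at least $P$ have total length $O(f/P)=O(\ell)$. This proves the claim.

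*Served pairs.* Let $(x,j)$ be an active pair with band $I$. The token $x$ lies in exactly one window $J$ selected for $I$, and $J$ has some level $k\ge j$. We say that $J$ *serves* the pair if $j<k-h$. For each token and band, at most $h+1$ active pairs are not served. Thus a token has $O(T^2)$ pairs that either have no band or are active but not served. By Lemma 6, all such pairs have total residual $O(T^3\ell+T\Lambda)$.

*The trees.* Take a selected window $J$, of level $k$, that serves some pair. Form a tree of level $b=k-h$, with any node of $Q$ in $J$ as its head. It consists of the part of $Q$ in $J$, together with the leg of every served pair $(x,j)$ for which $x$ represents a packet of level $j$. Its gain is the total prize of these packets. Since $m_b=|J|$, its price is at most $2|J|$ plus the $g_b$-length of the legs.

Consider a served pair $(x,j)$ whose band has width $2^t$, and let $c=\mathrm{rank}(x)$. Then $j-c\ge4\kappa2^t$ and $b-j\le2^t$. The first inequality gives
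$$\mathrm{leg}_j(x)/m_j\le q^{-4\cdot2^t}\,\mathrm{leg}_c(x)/m_c.\tag{7}$$
By the second, the leg has $g_b$-length at most $q^{2^t}\mathrm{leg}_j(x)$. This pair adds its leg with probability at most $1/k_j\le P^2/m_j$. Since $q^{2^t}\ge P$, its expected contribution is at most $P^{-1}\mathrm{leg}_c(x)/m_c$. Over all served pairs this sums to at most $\Lambda$, which proves the bound on the price.

If $x$ belongs to a packet of level $j$, the served pair $(x,j)$ contributes at least $\phi_j(x)/m_j-8/P$ to $\mathbb E[G_Q]$. It remains to count the served pairs whose tokens are in no packet of their level.

By (7), the served pairs with $\mathrm{leg}_j(x)>m_j/P$ number at most $\sum P\,\mathrm{leg}_j(x)/m_j\le\Lambda$. The others, within one window $J'$ of level $j$, lie in a $g_j$-ball of radius $2m_j/P$. Since the family of packets is maximal, at most $k_j-1\le|J'|/P$ of them are in no packet. Over all windows and low levels this gives at most $\ell$ pairs. Adding up the estimates proves the lemma. □

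**Lemma 8** *There is a constant $\delta>0$ such that, if $B\le\delta N/T^\gamma$ and $\Phi>\epsilon N$, then Algorithm 2 returns a good branch with probability at least $1/16$.*

**Proof.** Take the discs of Lemma 5 and the trees of Lemma 7 for all spines. Let $C$ be their total price and $G$ their total gain. No packet is counted twice, so $G\le2\Phi$. By Lemma 4 and (6),
$$\mathbb E[C]=O(T^2B+F+N/L),\qquad\Phi\le2\,\mathbb E[G]+O(T^3B+TF+N/L).$$
Since $\gamma\ge3$ we have $T^3B\le\delta N$, and since $\gamma\ge\kappa$ we have $TF\le\delta^{1/\kappa}N$. For small $\delta$ and large $d_0$, it follows that $\mathbb E[C]\le\epsilon N/(8T)$ and $\mathbb E[G]\ge\Phi/4$.

So $\theta G-C$ has expectation at least $\epsilon N/(8T)$, and it never exceeds $2\epsilon N/T$. It is therefore positive with probability at least $1/16$. In that event some branch of the family has price less than $\theta$ times its gain. If that branch is a disc, it is good. If it is a tree, Lemma 2 applies. □

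**Theorem 9** *Let $\kappa\ge2$. In any metric, given node weights, a randomized polynomial-time algorithm finds with high probability an assignment of power $O((\log\log n)^\gamma)\,OPT$ that reaches half of the total weight within $d$ hops. Consequently, Min-Power Bounded-Hops Broadcast has a randomized $O(\log n\,(\log\log n)^\gamma)$-approximation algorithm in any metric.*

**Proof.** Each good branch enlarges some $A_j$, so Algorithm 1 makes at most $n(L+1)$ iterations. A branch that lowers $\Phi$ to $\Phi'$ has price at most $(2\epsilon N/T)(\Phi-\Phi')/\Phi$. Initially $\Phi\le(L+1)N$, so
$$\Pi\le\frac{2\epsilon N}T\Big(1+\ln\frac{L+1}\epsilon\Big)\le4\epsilon N$$
for large $d_0$. If the algorithm does not fail, then $\Psi\le6\epsilon N$. For small $\epsilon$, Lemmas 3 and 1 then reach $3N/4$ tokens with power $O(W)$.

By Lemma 8, failure is unlikely once $W\ge T^\gamma OPT/\delta$. So we double $W$, starting from $R_0^\kappa/d^{\kappa-1}$, until the algorithm succeeds. For the last statement, repeat $O(\log n)$ times with unit weights on the nodes not yet reached. □

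## 4 Approximation in the Euclidean Case

Now let $V\subset\mathbb R^D$ and $\kappa\ge D$. We avoid the $O(\log n)$ repetitions by taking the weights from a solution that we already have. The weights are chosen so that the nodes we miss can be reconnected at a cost proportional to their weight.

Let $H$ be a spanning arborescence of depth at most $d$ and power $p(H)$. Consider a non-leaf $v$ with range $R_v$ and set of children $X_v$. Give weight $(2R_v)^\kappa$ to the cube of side $2R_v$ centred at $v$. Split it into $2^D$ equal subcubes, and share its weight equally among those that meet $X_v$. Continue until a cube holds just one child, which receives the cube's weight.

This defines weights $\nu$ with $\nu(V)=2^\kappa p(H)$. Since $\kappa\ge D$, every dyadic subcube $C$ that meets $X_v$ satisfies
$$\nu(X_v\cap C)\ge\mathrm{side}(C)^\kappa.\tag{8}$$
Fix a constant $k$ with $2^k\ge4\cdot3^{\kappa-1}(4\sqrt D)^\kappa$.

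**Algorithm 3** Improve$(H)$

1. Apply Theorem 9 $k$ times, each time with $\nu$ restricted to the nodes not yet reached. Keep all the transmissions, and let $U$ be the set of nodes reached.
2. For each non-leaf $v$ with $X_v\cap U=\emptyset$, add the transmission that $v$ makes in $H$.
3. For every other non-leaf $v$, take each maximal dyadic subcube $C$ that meets $X_v$ but not $X_v\cap U$. The parent cube of $C$ contains a node of $U$. Let that node transmit with range $2\sqrt D\,\mathrm{side}(C)$.
4. Give all transmissions duration 1, and apply Lemma 1 with $a=2$.

**Lemma 10** *With high probability, Algorithm 3 returns a feasible solution of power at most $O((\log\log n)^\gamma)\,OPT+p(H)/2$.*

**Proof.** Every node outside $U$ hears either a node of $U$ or its parent in $H$. By induction, a node of depth $i$ in $H$ is reached in time $d+i\le2d$. So the output is feasible.

By (8), the energy added in Steps 2 and 3 is at most
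$$(2\sqrt D)^\kappa\,\nu(V\setminus U)\le(4\sqrt D)^\kappa\,2^{-k}p(H).$$
Step 4 multiplies the energy by at most $2\cdot3^{\kappa-1}$. □

**Theorem 11** *For constants $\kappa\ge D\ge2$, Min-Power Bounded-Hops Broadcast in $\mathbb R^D$ has a randomized polynomial-time $O((\log\log n)^{\max\{3,\kappa\}})$-approximation algorithm. For $\kappa>D$, the ratio can be made $O((\log\log d)^{\max\{3,\kappa\}})$.*

**Proof.** Start with the single transmission from $r$, whose power is at most $d^{\kappa-1}OPT$. Apply Algorithm 3 $\lceil\kappa\log_2d\rceil$ times.

For $\kappa>D$, put $\sigma=R_0d^{-(\kappa-1)/(\kappa-D)}$. Let $V'\ni r$ be a maximal subset of $V$ with pairwise distances greater than $\sigma$. Then $|V'|=O((R_0/\sigma)^D)=d^{O(1)}$, and $|V'|\sigma^\kappa=O(R_0^\kappa/d^{\kappa-1})=O(OPT)$.

Map each node to a node of $V'$ within distance $\sigma$. Give each node of $V'$ the largest optimal range mapped to it, plus $2\sigma$. This shows that the optimum on $V'$ is $O(OPT)$. Now solve the instance $V'$, add a transmission of range $\sigma$ at each of its nodes, and apply Lemma 1. □

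## 5 Hardness in Three Dimensions

The notation of this section is independent of Section 3.

We use the hardness of Label Cover [3, 18] in the following form. Given a 3SAT formula of size $s$ and $\delta\in(0,1/2)$, one can build in time $s^{O(\log(1/\delta))}$ a regular bipartite graph $(X,E)$, an alphabet $\Sigma$ of size $\delta^{-O(1)}$, and a map $\pi_{e,x}:\Sigma\to\Sigma$ for each edge $e$ and end $x$ of $e$. A labeling $f$ satisfies $e=xx'$ if $\pi_{e,x}(f(x))=\pi_{e,x'}(f(x'))$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\delta$ fraction of them. (The usual biregular graph is made regular by copying vertices.)

Fix a large integer $k$, and put $\delta=1/(2k^2)$, $h=2^{2k+4}$ and $\beta=s^h$.

### 5.1 The Construction

**The gadget.** The set of *colours* is $U=E\times\{0,1\}^\Sigma$. For a left vertex $x$ and a label $a$, let $S_{x,a}$ consist of the colours $(e,\chi)$ with $x\in e$ and $\chi(\pi_{e,x}(a))=0$. For a right vertex, use 1 in place of 0. Every such set has $|U|/|X|$ elements.

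The gadget has one block for each $x\in X$, and the blocks are joined in series. The block of $x$ consists of parallel directed paths, one for each $a\in\Sigma$. The path for $a$ has one arc of each colour in $S_{x,a}$. Thus the source-to-sink paths correspond to labelings, and each has $|U|$ arcs.

**Lemma 12** *If the formula is satisfiable, some path through the gadget uses every colour exactly once. Otherwise, any $k$ or fewer paths together miss at least a $2^{-2k-1}$ fraction of the colours.*

**Proof.** A labeling that satisfies all edges gives the first statement. For the second, combine the left labels of one path with the right labels of another, or of the same path. There are at most $k^2$ such labelings, so at least half of the edges $e$ are satisfied by none of them.

For such an $e$, the projections of the left labels are disjoint from those of the right labels. The colour $(e,\chi)$ is missed if $\chi$ is 1 on the former and 0 on the latter. This fixes at most $2k$ bits of $\chi$. □

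**The graph.** Put $\Xi=2^{14}\beta k(|\Sigma||U|)^{hk}$ and $K_i=\Xi^{2^{k-i}}$ for $1\le i\le k$. Every arc will carry a *word*. The graph $G_0$ is a single arc, leaving the root, with the empty word. We obtain $G_i$ from $G_{i-1}$ in two steps.

1. Repeat $h$ times: replace every arc by a copy of the gadget. Each new arc gets the old word followed by its colour.
2. Replace every arc by a path of $K_i$ arcs. These get the old word followed by the *indices* $1,\dots,K_i$.

There are $N_i=N_{i-1}|U|^hK_i$ possible words in $G_i$, where $N_0=1$. Every source-to-sink path of $G_i$ has $N_i$ arcs, and $G_i$ has $N_i|\Sigma|^{hi}$ arcs in all.

Add to $G_k$ one *terminal* for each of its $N_k$ possible words. For each arc, join both of its ends to the terminal of its word by edges called *connectors*, which carry the same word. Arcs and connectors together are called *links*. There are $A=2N_k|\Sigma|^{hk}$ connectors. Since $K_i=\Xi\prod_{i'>i}K_{i'}$,
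$$K_iN_i\ge2^{13}\beta kA\qquad(1\le i\le k).\tag{9}$$

**The point set.** Let $M$ be the total number of vertices and links. Put $u=4N_k$ and $\ell=10M^2u$.

Draw vertex number $a$ as the segment $[0,Mu]\times\{au\}\times\{0\}$. Draw link number $b$, joining $a$ and $a'$, as three segments. They go up from $(bu,au,0)$, across at a fixed height, and down to $(bu,a'u,0)$. The height is $u$ for an arc and $\ell$ for a connector. The drawing is a union of edges of the grid of spacing $u$. On the horizontal part of each link, *mark* the midpoint of one grid edge.

Let $\sigma\le1/2$ be the largest power of two with $A\ell\sigma^{\kappa-1}\le N_k$. Place nodes at spacing $\sigma$ along the whole drawing, including its grid points. On each arc, remove the nodes at distance less than $1/2$ from the mark, leaving a *gap* of width 1. Let $r$ be a node on the segment of the root, and put $d=5\ell/\sigma$.

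The number of nodes is $n\le3A\ell/\sigma=A^{O(1)}$. Hence
$$\log n=O(2^k\log\Xi)\le2^khk^{O(1)}\log s=O(h^2\log s).\tag{10}$$

### 5.2 Analysis

**Lemma 13** *If the formula is satisfiable, then power $5N_k$ suffices to reach all nodes within $d$ hops, using only links that work in both directions.*

**Proof.** Use the path of Lemma 12 in every copy of the gadget. This gives a source-to-sink path of $G_k$ that carries every word exactly once. Give range 1 to the two nodes at each gap of this path, and range $\sigma$ to all other nodes. The power is at most $2N_k+3A\ell\sigma^{\kappa-1}\le5N_k$.

From this path, one connector leads to any given terminal, and a second leads to any given vertex of $G_k$. So every node is reached along a route of length at most $4\ell+4M^2u\le5\ell$, and hence within $d$ hops. □

**Lemma 14** *If the formula is unsatisfiable, then every assignment that reaches all nodes within $\beta d$ hops has power greater than $kN_k/100$.*

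**Proof.** Suppose not, and fix a spanning arborescence of depth at most $\beta d$. All ranges are less than $N_k=u/4$.

Cutting the drawing at the marks leaves one component for each vertex. Two nodes at distance less than $u/4$ either lie on one grid edge, or lie within $u/4$ of a common end of their grid edges. So a hop between different components crosses a mark, within a single grid edge.

Let $E'$ be the set of arcs whose gaps the arborescence crosses. Each needs its own sender of range at least 1, so $|E'|\le kN_k/100$.

An *$i$-piece* is the subgraph of $G_k$ that replaced one arc of $G_i$, and it has the word of that arc. It is *full* if $E'$ contains a path inside it between its two ends. Let $t_i$ be the number of full $i$-pieces divided by $N_i$.

Pieces are series-parallel. So every full $(i-1)$-piece contains a source-to-sink chain of $N_i/N_{i-1}$ full $i$-pieces. Fix one such chain in each, and call its pieces *inherited*. It follows that $t_i-t_{i-1}$ is the number of full $i$-pieces that are not inherited, divided by $N_i$. In particular, $t_i\le t_k\le k/100$. We prove two claims for each $i\ge1$.

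*Claim 1. At most a $1/50$ fraction of the $N_i$ words belong to inherited $i$-pieces.*

Choose a uniformly random word of $G_i$. For $0\le t\le h$, the fixed chains induce paths in the graph obtained from $G_{i-1}$ after $t$ rounds of substitution. Let $Z_t$ count the arcs of these paths whose words are prefixes of the random word. Then $\mathbb E[Z_0]=t_{i-1}\le k/100$.

A path through the gadget has $|U|$ arcs and there are $|U|$ colours, so $(Z_t)$ is a nonnegative martingale. It therefore ever exceeds $k$ with probability at most $1/100$. Whenever $Z_t\le k$, Lemma 12 gives $Z_{t+1}=0$ with conditional probability at least $2^{-2k-1}$. Hence
$$\Pr[Z_h>0]\le1/100+(1-2^{-2k-1})^h\le1/100+e^{-8}<1/50.$$

*Claim 2. At least a $1/8$ fraction of the $N_i$ words belong to full $i$-pieces.*

A *corridor* is a word of $G_i$ with its last index removed, so there are $N_i/K_i$ corridors. A link whose word begins with $(w,c)$ belongs to corridor $w$ and has index $c$.

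For each corridor $w$, choose a terminal whose word begins with $(w,K_i/2)$, and take the path of the arborescence from $r$ to a node of that terminal. Call $w$ *slow* if this path crosses the marks of more than $K_i/8$ connectors belonging to $w$.

Before crossing the mark of a connector, the path must climb to height $\ell$. After its last preceding visit to height at most $2u$, it stays on that connector. So its senders on that connector have ranges that sum to at least $\ell/2$. The path has at most $\beta d$ senders. By Hölder's inequality, the nodes on the connectors of a slow corridor have total power at least
$$\frac{(K_i\ell/16)^\kappa}{(\beta d)^{\kappa-1}}=\frac{K_i}{16}\,\ell(2\sigma)^{\kappa-1}\Big(\frac{K_i}{160\beta}\Big)^{\kappa-1}\ge\frac{K_i^2N_k}{2560\,\beta A}.$$
Here we used $A\ell(2\sigma)^{\kappa-1}>N_k$, $K_i\ge160\beta$ and $\kappa\ge2$. Different corridors have disjoint sets of connectors. If half of the corridors were slow, (9) would make the total power exceed $kN_k$. So at least half are not slow.

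Let $w$ be a corridor that is not slow. The links whose marks its path crosses contain a simple path of the graph from the terminal to the root. The first link of this path has index $K_i/2$. A link of $w$ with index $1<c<K_i$ is adjacent only to links of $w$ with index $c-1$, $c$ or $c+1$, and it does not touch the root. So the path stays in $w$ until it reaches index 1 or $K_i$.

Consequently, for at least $K_i/2-2$ values of $c$, the path has a run of links of index $c$ that lies between a link of index $c-1$ and one of index $c+1$. The pieces with word $(w,c)$ are vertex-disjoint. So a run without connectors crosses one of these pieces from end to end, and that piece is full. At most $K_i/8$ runs contain a connector. Hence at least $K_i/4$ words of this corridor belong to full pieces, which proves Claim 2.

The two claims give $t_i-t_{i-1}\ge1/8-1/50>1/10$ for every $i$. Thus $t_k>k/10$, a contradiction. □

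**Theorem 15** *Fix $\kappa\ge2$. In $\mathbb R^3$, Min-Power Bounded-Hops Broadcast is NP-hard to approximate within any constant. For some $c>0$, it has no polynomial-time $c\log\log n$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, and no randomized one unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. These statements hold even if the output may use $2^{\sqrt{\log n}}d$ hops. They also hold for Min-Power Bounded-Hops Strong Connectivity and Symmetric Connectivity.*

**Proof.** Lemmas 13 and 14 give a gap of $k/500$. By (10), the reduction takes polynomial time when $k$ is constant. For $k=\lceil\log_2\log_2s\rceil$ we get $\log n=O(\log^5s)$, so the reduction takes quasi-polynomial time and $k=\Omega(\log\log n)$. Since $\log\beta=h\log s$, (10) also gives $\beta\ge2\cdot2^{\sqrt{\log n}}$ for large $s$.

For the other two problems, use the hop bound $2d$. The assignment of Lemma 13 is feasible for both, and any solution of either problem contains a broadcast from $r$ with no more hops. □

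## 6 Conclusions and Open Problems

For $\kappa\ge D$, bounded-hops broadcast in Euclidean space can be approximated within a power of $\log\log n$. In three dimensions, under the stated complexity assumption, the hop bound makes a factor of order $\log\log n$ unavoidable.

The exponent of $\log\log n$ lies between 1 and $\max\{3,\kappa\}$ when $D=3$ and $\kappa\ge3$, and we do not know its value. Our reduction needs the third dimension to avoid crossings, so it says nothing about the plane. Randomness enters the algorithm only through the representatives of packets, and it would be useful to remove it. Finally, the lower bound covers Strong and Symmetric Connectivity, but our algorithm does not.
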